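\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\Not}{\mathbf{not}\ }
\newcommand{\uminus}{\mathbin{\cup^{-}}}
\newcommand{\iminus}{\mathbin{\cap^{-}}}
\newcommand{\qy}{\mathit{query}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\crit}{\mathit{crit}}
\newcommand{\lm}{\mathit{lm}}
\newcommand{\mDL}{\models_{\mathsf{DL}}}
\newcommand{\mB}{\models_{\wedge}}
\newcommand{\mC}{\models_{\mathsf{cl}}}
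\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}

\title{Well-Supported Semantics for Description Logic Programs\\ Beyond Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Description logic programs allow rules to query an ontology.
Under Shen's well-supported semantics, their consistency problem can be $\Sigma_2^P$-complete even when ontology entailment takes polynomial time.
Killen and You recently gave a stricter semantics that is in NP under the same assumption, has a reduct, and agrees with Shen's on aligned programs.

We give a semantics that lies between the two, keeps the NP bound and a reduct, and agrees with Shen's whenever each DL-atom is aligned or \emph{prime}.
Over a Horn ontology, every DL-atom built from roles and $\mathcal{ELI}$ concepts is prime.
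When all DL-atoms are prime, we also eliminate the constraint operator in polynomial time.
We then consider programs whose queries are possibly negated assertions and whose concepts come from a fragment of $\mathcal{ALCIQ}$ closed under $\sqcap$ and $\exists$.
If the TBox is preserved by disjoint unions, polynomial-time entailment for this fragment already makes Shen's semantics NP-complete, with no alignment condition.
For each $\mathcal{ALCI}$ TBox and each such fragment of $\mathcal{ALCI}$, the worst case over finite sets of concepts and roles is complete for NP, $\Sigma_2^P$, or $\Sigma_3^P$, and we characterize the three cases.
\end{abstract}

\section{Introduction}

A description logic program (DL program)~\cite{eiter08} is a logic program whose rule bodies may contain DL-atoms, which are queries to an ontology.
Before its query is asked, a DL-atom can add assertions that depend on the program's atoms.
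For instance, $DL[S \uplus p, S \iminus p; Q](t)$ asserts $S(e)$ for each true atom $p(e)$, asserts $\neg S(e)$ for each false one, and then asks whether $Q(t)$ follows.
The constraint operator $\iminus$ reacts to falsity, so it can make a DL-atom nonmonotonic.

Shen~\cite{shen11} carried Fages' well-supportedness~\cite{fages94} over to DL programs in order to exclude circular justifications.
Under his semantics, a DL-atom supports a conclusion only if it holds throughout a range of interpretations, and the range can be exponentially large.
Deciding whether an answer set exists is then $\Sigma_2^P$-complete in general, even with polynomial-time ontology entailment~\cite{antic13,killen26}.

Killen and You~\cite{killen26} replace the range by a single query and obtain the \emph{bound} semantics.
They show that bound answer sets are well-supported, that consistency is NP-complete when entailment is polynomial, and that no answer set is lost if the program is \emph{aligned}.
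Alignment forbids a DL-atom to read a predicate both through $\iminus$ and through another operator.
It thus excludes the DL-atom above, which merely hands the ontology the exact extension of $p$.
We ask how much of this restriction is needed to stay in NP.

Our contributions are the following.
\begin{enumerate}
\item[(1)] We define the \emph{closure} semantics.
On every program it lies between the bound and well-supported semantics, and it is in NP when entailment is polynomial.
It captures the well-supported semantics whenever each DL-atom is aligned or \emph{prime} (Theorem~\ref{thm:main}).
This covers all aligned programs, and all programs over Horn ontologies whose DL-atoms use roles and $\mathcal{ELI}$ concepts.
\item[(2)] We characterize the closure semantics by a reduct (Theorem~\ref{thm:reduct}).
On the class just described, this is a reduct for Shen's semantics itself.
\item[(3)] For programs whose DL-atoms are all prime, we remove $\iminus$ in polynomial time while preserving the well-supported answer sets (Theorem~\ref{thm:elim}).
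\item[(4)] We show that polynomial-time entailment puts Shen's semantics in NP, provided that TBoxes are preserved by disjoint unions, queries are possibly negated assertions, and concepts range over a fragment of $\mathcal{ALCIQ}$ closed under $\sqcap$ and $\exists$ (Theorems~\ref{thm:dich} and~\ref{thm:tract}).
\item[(5)] In the same setting, restricted to $\mathcal{ALCI}$, we classify every TBox as NP-, $\Sigma_2^P$-, or $\Sigma_3^P$-complete in the worst case over finite sets of concepts and roles (Theorem~\ref{thm:trich}).
\end{enumerate}
The restrictions on concepts in (1) and (4) cannot simply be dropped (Proposition~\ref{prop:sharp}).

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:closure} develops the closure semantics, and Section~\ref{sec:complexity} contains the classification.
Section~\ref{sec:discussion} discusses related work, and Section~\ref{sec:proofs} gives the proofs.

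\section{Preliminaries}\label{sec:prelim}

An \emph{ontology} $\Ont$ is a finite set of description logic axioms, read as first-order sentences without the unique name assumption.
The $\mathcal{EL}$ concepts are built from $\top$ and concept names by $\sqcap$ and $\exists R$ with $R$ a role name.
The $\mathcal{ELI}$ concepts also allow inverse roles.

A \emph{DL-atom} $\phi$ has the form $DL[S_1\,\mathrm{op}_1\,p_1,\dots,S_m\,\mathrm{op}_m\,p_m;Q](\mathbf{c})$.
Each $S_i$ is a concept or a role, $p_i$ is a program predicate of the same arity, and $\mathrm{op}_i$ is $\iminus$ or one of the \emph{$\cup$-operators} $\uplus,\uminus$.
The query $Q(\mathbf{c})$, which we write as $Q_\phi$, is a concept or role assertion, an equality, a concept inclusion, or the negation of one of these.
A \emph{body literal} is an atom or a DL-atom, possibly preceded by $\mathbf{not}$.
A \emph{DL program} $\Prog$ consists of an ontology $\Ont$, a finite set of constants chosen among the individuals, and finitely many ground rules $h\leftarrow \ell_1,\dots,\ell_k$ with $h$ an atom and each $\ell_i$ a body literal.

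The Herbrand base $\HB$ contains the atoms of $\Prog$ and all ground atoms whose predicate is read by some DL-atom.
Other atoms play no role, and $\HB$ has polynomial size.
An \emph{interpretation} is a subset of $\HB$.
For interpretations $X$ and $Y$, let
\begin{align*}
\qy^{\cup}_\phi(X)&=\{S(\mathbf e)\mid S\uplus p\in\phi,\ p(\mathbf e)\in X\}\cup\{\neg S(\mathbf e)\mid S\uminus p\in\phi,\ p(\mathbf e)\in X\},\\
\qy^{\cap}_\phi(Y)&=\{\neg S(\mathbf e)\mid S\iminus p\in\phi,\ p(\mathbf e)\in\HB\setminus Y\},
\end{align*}
and let $\qy_\phi(F)=\qy^\cup_\phi(F)\cup\qy^\cap_\phi(F)$.
We write $F\models\phi$ if $\Ont\cup\qy_\phi(F)\models Q_\phi$.
Atoms, $\mathbf{not}$, and rules are evaluated classically, and a \emph{model} of $\Prog$ satisfies all its rules.

A \emph{range} $(E,I)$, where $E\subseteq I$, consists of all $F$ with $E\subseteq F\subseteq I$.
Shen's relation $(E,I)\mDL\ell$ holds if $F\models\ell$ for every $F$ in the range.
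Killen and You's relation $\mB$ is the same on plain atoms and their negations. On DL-atoms it is given by
\begin{align*}
(E,I)\mB\phi &\quad\text{iff}\quad \Ont\cup\textstyle\bigcap_{E\subseteq F\subseteq I}\qy_\phi(F)\models Q_\phi,\\
(E,I)\mB\Not\phi &\quad\text{iff}\quad \Ont\cup\textstyle\bigcup_{E\subseteq F\subseteq I}\qy_\phi(F)\not\models Q_\phi.
\end{align*}
Let $\models_x$ be any relation that implies $\mDL$ and is preserved when $E$ grows. Define
\[
\Gamma^x_\Prog(E,I)=\{h\mid (h\leftarrow\ell_1,\dots,\ell_k)\in\Prog\text{ and }(E,I)\models_x\ell_i\text{ for all }i\}.
\]
If $I$ is a model of $\Prog$, then $\Gamma^x_\Prog(\cdot,I)$ is a monotone operator on the subsets of $I$.
It therefore has a least fixpoint, which is also its least prefixpoint.

\begin{definition}[\cite{shen11,killen26}]\label{def:as}
A model $I$ of $\Prog$ is a \emph{well-supported answer set} if it is the least fixpoint of $\Gamma^{\mathsf{DL}}_\Prog(\cdot,I)$.
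It is a \emph{bound answer set} if it is the least fixpoint of $\Gamma^{\wedge}_\Prog(\cdot,I)$.
\end{definition}

This is the strong variant of Shen's semantics.
\emph{Consistency} is the problem of deciding whether an answer set exists, and it refers to well-supported answer sets unless we say otherwise.
It is NP-hard already without DL-atoms~\cite{marek91}.

A DL-atom is \emph{aligned} if no predicate occurs in it with both $\iminus$ and a $\cup$-operator.
In a program without $\iminus$, both relations evaluate positive body literals in $E$ and negative ones in $I$.
Both semantics then yield the \emph{strong answer sets} of~\cite{eiter08}.
These are the sets $I$ that equal the least model of the \emph{strong reduct}, obtained by deleting the rules with a negative literal false in $I$ and dropping all remaining negative literals.

An \emph{ontology test} asks whether $\Ont\cup\AB\models Q_\phi$, where $\phi$ is a DL-atom of $\Prog$ and $\AB\subseteq\qy^\cup_\phi(\HB)\cup\qy^\cap_\phi(\emptyset)$.
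The complexity results of~\cite{killen26} assume that these tests take polynomial time.
We state this assumption wherever we use it.

\section{Closure Semantics}\label{sec:closure}

\subsection{Motivation}

The bound semantics can lose answer sets through positive and through negated DL-atoms.

\begin{example}\label{ex:lost}
Let $\Ont=\emptyset$ and consider the two one-rule programs
\[
p(t)\leftarrow DL[S\uplus p,S'\iminus p;S\sqcup\neg S'](t)
\qquad\text{and}\qquad
p(t)\leftarrow\Not DL[S\uplus p,S\iminus p;\bot](t).
\]
The first is from~\cite{killen26}.
The second only checks that copying $p$ into $S$ causes no contradiction.
Both bodies hold in every interpretation, so both programs have the well-supported answer set $\{p(t)\}$.
Neither has a bound answer set.
On the range $(\emptyset,\{p(t)\})$, the relation $\mB$ gives the first query no input, and it gives the second both $S(t)$ and $\neg S(t)$.
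\end{example}

To recover such answer sets, we evaluate the two kinds of operators on separate interpretations.
Let $B_\phi$ be the set of assertions that belong to $\qy^\cup_\phi(\{a\})\cap\qy^\cap_\phi(\HB\setminus\{a\})$ for some $a\in\HB$.
These assertions are supplied whether $a$ is true or false.
For arbitrary $X,Y\subseteq\HB$, write
\[
\phi[X,Y]\quad\text{for}\quad\Ont\cup B_\phi\cup\qy^\cup_\phi(X)\cup\qy^\cap_\phi(Y)\models Q_\phi .
\]
This is one ontology test.
It stays true when $X$ grows and when $Y$ shrinks, a fact we call \emph{monotonicity}.
The next lemma restates Propositions~1--3 of~\cite{killen26} in this notation.

\begin{lemma}\label{lem:bound}
Let $\phi$ be a DL-atom and $E\subseteq I$.
\begin{enumerate}
\item[(a)] $(E,I)\mB\phi$ iff $\phi[E,I]$ holds, and $(E,I)\mB\Not\phi$ iff $\phi[I,E]$ fails.
In particular, $F\models\phi$ iff $\phi[F,F]$.
\item[(b)] On $\phi$ and on $\Not\phi$, the relation $\mB$ implies $\mDL$. The converse holds if $\phi$ is aligned.
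\end{enumerate}
\end{lemma}

The operator $\iminus$ supplies only negated assertions.
In a Horn theory, no refutation needs two negated facts together.
We isolate this property.

\begin{definition}[Prime DL-Atoms]
A DL-atom $\phi$ of $\Prog$ is \emph{prime} if, for all $X,Y_1,Y_2\subseteq\HB$,
\[
\phi[X,Y_1\cap Y_2]\quad\text{implies}\quad\phi[X,Y_1]\ \text{ or }\ \phi[X,Y_2].
\]
\end{definition}

Primality has a broad syntactic sufficient condition.
A \emph{Horn sentence} is built from Horn clauses by $\wedge$, $\forall$, and $\exists$.
We call a sentence or an ontology \emph{Horn} if it is equivalent to a Horn sentence.
Examples are the ontologies of DL-Lite$_R$, of $\mathcal{EL}^{++}$ without concrete domains, and of Horn-$\mathcal{SHIQ}$ in normal form.
A concept is \emph{positive} if it is built from $\top$, $\bot$, concept names, and nominals by $\sqcap$, $\sqcup$, and existential restrictions.

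\begin{proposition}\label{prop:horn}
Suppose that $\Ont$, $\neg Q_\phi$, and the assertions in $\qy^\cup_\phi(\HB)$ are Horn, and that $S$ is a role or a positive concept whenever $S\iminus p\in\phi$.
Then $\phi$ is prime.
In particular, over a Horn ontology, every DL-atom whose inputs and (possibly negated) query are formed from roles and $\mathcal{ELI}$ concepts is prime.
\end{proposition}

The proposition does not restrict how predicates are shared among operators.
It applies to both DL-atoms of Example~\ref{ex:lost}.

\subsection{A Fixpoint Characterization}

Suppose we search the range $(E,I)$ for an interpretation that falsifies $\phi$, and we know that it must contain a set $G$.
If $\phi[G,I\setminus\{a\}]$ holds, then it must also contain $a$.
Repeating this step gives a closure.
For a negated DL-atom we search for an interpretation that satisfies $\phi$, and we inspect only $I$ and the sets $I\setminus\{a\}$.

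\begin{definition}
A set $G\subseteq I$ is \emph{closed} for $\phi$ and $I$ if it contains every $a\in I$ with $\phi[G,I\setminus\{a\}]$.
For $E\subseteq I$, the \emph{closure} $\cl_\phi(E,I)$ is the least closed set containing $E$.
The set of \emph{critical} atoms is
\[
\crit_\phi(I)=\{a\in I\mid I\setminus\{a\}\models\phi\}.
\]
\end{definition}

The closure exists, since it is the least fixpoint of the monotone map $G\mapsto E\cup\{a\in I\mid\phi[G,I\setminus\{a\}]\}$.
It grows with $E$.

\begin{example}
Let $\Ont=\{S'(c),\ R(d,c),\ \exists R.S\sqsubseteq S'\}$, $\phi=DL[S\uplus p,S'\iminus p;S](d)$, and $I=\HB=\{p(c),p(d)\}$.
Making $p(c)$ false contradicts $\Ont$, so $p(c)\in\cl_\phi(\emptyset,I)$.
Once $p(c)$ is true, making $p(d)$ false is also contradictory.
The closure is therefore $I$.
As $I\models\phi$, nothing in the range $(\emptyset,I)$ falsifies $\phi$.
The single test $\phi[\emptyset,I]$ does not detect this.
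\end{example}

Reasoning with the closure is sound for every DL-atom, while reasoning with critical atoms needs primality.
We therefore fix a set $K$ of DL-atoms of $\Prog$ that are known to be prime, much as Eiter et al.~\cite{eiter08} fix a set of DL-atoms known to be monotonic.
The choice $K=\emptyset$ is always available.

\begin{definition}\label{def:cl}
The relation $\mC$ agrees with $\mDL$ on plain atoms and their negations. On DL-atoms,
\begin{align*}
(E,I)\mC\phi&\quad\text{iff}\quad\phi[\cl_\phi(E,I),I],\\
(E,I)\mC\Not\phi&\quad\text{iff}\quad
\begin{cases}
I\not\models\phi\text{ and }\crit_\phi(I)\subseteq E&\text{if }\phi\in K,\\
\phi[I,E]\text{ fails}&\text{if }\phi\notin K.
\end{cases}
\end{align*}
\end{definition}

Each of these conditions is preserved when $E$ grows.
The new relation lies between the two earlier ones.

\begin{proposition}\label{prop:sandwich}
For every range $(E,I)$ and body literal $\ell$,
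\[
(E,I)\mB\ell\ \Longrightarrow\ (E,I)\mC\ell\ \Longrightarrow\ (E,I)\mDL\ell .
\]
The second implication is an equivalence if $\ell=\phi$ with $\phi$ aligned or prime, and if $\ell=\Not\phi$ with $\phi$ aligned or in $K$.
\end{proposition}

\begin{definition}
A model $I$ of $\Prog$ is a \emph{closure answer set} (relative to $K$) if it is the least fixpoint of $\Gamma^{\mathsf{cl}}_\Prog(\cdot,I)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Prog$ be a DL program and $K$ a set of prime DL-atoms of $\Prog$.
\begin{enumerate}
\item[(a)] Every bound answer set is a closure answer set, and every closure answer set is well-supported.
\item[(b)] If every unaligned DL-atom is prime, and $K$ contains those unaligned DL-atoms that occur under $\mathbf{not}$, then the closure answer sets are exactly the well-supported answer sets.
\item[(c)] Given $\Prog$, $K$, and $I$, one can decide whether $I$ is a closure answer set in polynomial time with an oracle for ontology tests.
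\end{enumerate}
\end{theorem}

The first inclusion in (a) can be strict even for $K=\emptyset$, as the first program of Example~\ref{ex:lost} shows.
In (b) we may take $K$ to be the set of all unaligned DL-atoms, which can be read off the program.
Guessing $I$ then gives the following.

\begin{corollary}\label{cor:np}
For programs in which each DL-atom is aligned or prime, consistency is in NP relative to an oracle for ontology tests.
On any class of such programs with polynomial-time tests, it is in NP.
\end{corollary}

For example, consistency is NP-complete for programs over $\mathcal{EL}^{++}$ ontologies without concrete domains whose DL-atoms use role names and $\mathcal{EL}$ concepts.
Here the ontology is part of the input.
Each test reduces to $\mathcal{EL}^{++}$ satisfiability, which is polynomial~\cite{bbl05}, because negated assertions can be written with nominals and $\bot$.

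\subsection{A Reduct-Based Characterization}

Once $I$ is fixed, a negated DL-atom in $K$ acts as a conjunction of ordinary atoms, and a closure can be computed by positive rules.
This leads to a reduct.
As in~\cite{killen26}, the DL-atoms of a reduct may carry a fixed set of assertions as additional input.

For each DL-atom $\phi$ with a positive occurrence, take a fresh copy $p^\phi$ of each predicate $p$, and let $a^\phi$ be the copy of the atom $a$.
For $Y\subseteq\HB$, obtain $\phi\langle Y\rangle$ from $\phi$ by dropping the $\iminus$-inputs, renaming each remaining predicate $p$ to $p^\phi$, and adding the fixed input $B_\phi\cup\qy^\cap_\phi(Y)$.
For a negated $\phi\notin K$, obtain $\phi^I$ by dropping the $\cup$-inputs and adding the fixed input $B_\phi\cup\qy^\cup_\phi(I)$.
For a set $J$ of old and new atoms, we then have
\[
J\models\phi\langle Y\rangle\ \text{ iff }\ \phi[\{a\mid a^\phi\in J\},Y],
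\qquad\quad
J\models\Not\phi^I\ \text{ iff }\ \phi[I,J\cap\HB]\text{ fails}.
\]

\begin{definition}
The \emph{closure reduct} $\Prog^I$ is constructed in three steps.
\begin{itemize}
\item Delete each rule that has a negative body literal false in $I$.
\item In the remaining rules, drop $\Not a$ for plain atoms $a$ and replace each positive DL-atom $\phi$ by $\phi\langle I\rangle$.
Replace $\Not\phi$ by the atoms of $\crit_\phi(I)$ if $\phi\in K$, and by $\Not\phi^I$ otherwise.
\item For each $\phi$ that occurs positively in $\Prog$, add the \emph{auxiliary rules}
\[
a^\phi\leftarrow a\quad(a\in\HB),\qquad\qquad a^\phi\leftarrow\phi\langle I\setminus\{a\}\rangle\quad(a\in I).
\]
\end{itemize}
\end{definition}

The reduct has polynomial size.
All its bodies are monotone in $J$, so it has a least model $\lm(\Prog^I)$.
If $K$ contains every negated DL-atom, then neither $\mathbf{not}$ nor $\iminus$ occurs in it.

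\begin{theorem}\label{thm:reduct}
For every DL program $\Prog$ and set $K$ of prime DL-atoms, an interpretation $I$ is a closure answer set iff $I=\lm(\Prog^I)\cap\HB$.
Under the hypothesis of Theorem~\ref{thm:main}(b), this equation characterizes the well-supported answer sets.
\end{theorem}

\begin{remark}
The input $B_\phi$ accounts for a corner case.
With $\Ont=\emptyset$, the program $p(t)\leftarrow DL[S\uminus p,S\iminus p;\neg S](t)$ has the bound answer set $\{p(t)\}$ by Definition~\ref{def:as}.
The reduct of~\cite{killen26} omits $B_\phi$ and has the least model $\emptyset$ here.
The two definitions in that paper thus differ on this program, and we use the fixpoint definition throughout.
\end{remark}

If all DL-atoms are prime, one program can produce all the reducts.
Let $z$ range over $\HB\cup\{*\}$ and put $I_z=I\setminus\{z\}$, so that $I_*=I$.
Take further copies $p^{z+}$ and $p^{z-}$ of each predicate, which will hold $I_z$ and its complement.
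From a DL-atom $\phi$ we form two DL-atoms $\phi^-_z$ and $\phi^+_z$.
In both, each input $S\iminus p$ becomes $S\uminus p^{z-}$.
The original $\cup$-inputs read $p^{z+}$ in $\phi^-_z$, and they read $p^\phi$ in $\phi^+_z$.
Finally, $\phi^+_z$ receives the negated assertions in $B_\phi$ through $\uminus$, from fresh predicates defined by facts.

\begin{definition}
The program $\tau(\Prog)$ has the ontology and constants of $\Prog$, the facts just mentioned, and the following rules for all $a\in\HB$ and all $z$.
\begin{enumerate}
\item[(T1)] $a^{z-}\leftarrow\Not a$, \quad $a^{z+}\leftarrow\Not a^{z-}$, \quad and the fact $a^{z-}$ when $z=a$.
\item[(T2)] For each $\phi$ occurring positively: $a^\phi\leftarrow a$ \ and \ $a^\phi\leftarrow a^{*+},\phi^+_a$.
\item[(T3)] For each $\phi$ occurring negated: $\mathit{ok}_{\phi,a}\leftarrow a$ \ and \ $\mathit{ok}_{\phi,a}\leftarrow\Not\phi^-_a$, where $\mathit{ok}_{\phi,a}$ is fresh.
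\item[(T4)] Each rule of $\Prog$, with every positive $\phi$ replaced by $\phi^+_*$, and every $\Not\phi$ replaced by $\Not\phi^-_*$ together with all atoms $\mathit{ok}_{\phi,b}$ for $b\in\HB$.
\end{enumerate}
\end{definition}

The operator $\iminus$ does not occur in $\tau(\Prog)$, so its strong, bound, and well-supported answer sets coincide.
The translation takes polynomial time and makes no ontology test.

\begin{theorem}\label{thm:elim}
If every DL-atom of $\Prog$ is prime, then $J\mapsto J\cap\HB$ is a bijection from the strong answer sets of $\tau(\Prog)$ onto the well-supported answer sets of $\Prog$.
\end{theorem}

\section{Complexity}\label{sec:complexity}

\subsection{Tractable Ontologies}

Horn syntax is one source of prime DL-atoms.
We now show that, under two closure conditions and assuming $\mathrm{P}\neq\mathrm{NP}$, tractable entailment forces primality.
We assume an infinite supply of concept names, role names, and individuals.

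A \emph{TBox} is a finite set of axioms that mention no individuals.
It is \emph{union-closed} if the disjoint union of any two of its models is a model.
Every $\mathcal{SHIQ}$ TBox is union-closed.
A \emph{concept language} is a set $\Lang$ of $\mathcal{ALCIQ}$ concepts that contains all concept names and is closed under $\sqcap$ and under $\exists R$ for role names $R$.
The $\mathcal{EL}$ concepts and the $\mathcal{ELI}$ concepts are examples.

Fix $\Lang$.
A \emph{basic assertion} is $C(c)$ with $C\in\Lang$, or $R(c,d)$ with $R$ a role name.
An \emph{ABox} is a finite set of basic assertions and negated basic assertions.
A program is \emph{over} $(\TB,\Lang)$ if its ontology is the TBox $\TB$ together with an ABox, each input $S_i$ is a role name or lies in $\Lang$, and each query is a possibly negated basic assertion.

An \emph{interface} $\Delta$ is a finite set of role names and concepts from $\Lang$.
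The problem $\Ent(\TB,\Delta)$ asks whether $\TB\cup\AB\models\lambda$, given an ABox $\AB$ and a possibly negated assertion $\lambda$ that use only members of $\Delta$.
The problem $\Con(\TB,\Delta)$ is consistency for those programs over $(\TB,\Lang)$ whose ABox, inputs, and queries use only members of $\Delta$.
The ontology tests of such programs are instances of $\Ent(\TB,\Delta)$.

The following notion adapts the ABox disjunction property of Lutz and Wolter~\cite{lutz17}.

\begin{definition}
The pair $(\TB,\Lang)$ has the \emph{disjunction property} if, for every ABox $\AB$ and all basic assertions $\alpha$ and $\beta$,
\[
\TB\cup\AB\models\alpha\vee\beta\quad\text{implies}\quad\TB\cup\AB\models\alpha\ \text{ or }\ \TB\cup\AB\models\beta .
\]
\end{definition}

\begin{theorem}\label{thm:dich}
Let $\TB$ be a union-closed TBox and $\Lang$ a concept language.
\begin{enumerate}
\item[(a)] If $(\TB,\Lang)$ has the disjunction property, then all DL-atoms of all programs over $(\TB,\Lang)$ are prime.
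\item[(b)] Otherwise, there is an interface $\Delta$ for which $\Ent(\TB,\Delta)$ is coNP-hard and $\Con(\TB,\Delta)$ is $\Sigma_3^P$-hard.
\end{enumerate}
\end{theorem}

In this setting, the assumption that puts the bound semantics in NP therefore does the same for Shen's semantics.
No complexity-theoretic hypothesis is needed for this conclusion.

\begin{theorem}\label{thm:tract}
Let $\Lang$ be a concept language and $\mathfrak T$ a nonempty class of union-closed TBoxes.
Suppose that $\TB\cup\AB\models\lambda$ is decidable in polynomial time for $\TB\in\mathfrak T$, ABoxes $\AB$, and possibly negated basic assertions $\lambda$.
Then consistency is NP-complete for the programs over $(\TB,\Lang)$ with $\TB\in\mathfrak T$, whether or not they are aligned.
\end{theorem}

This does not conflict with the general $\Sigma_2^P$-hardness.
That hardness reappears when $\iminus$ is applied to negated concepts and so supplies positive information.

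\begin{proposition}\label{prop:sharp}
Consider programs whose ontologies consist of inclusions $A_1\sqcap A_2\sqcap A_3\sqsubseteq A$ between concept names, and whose inputs and queries are concept names or their negations.
Ontology tests for these programs take polynomial time, but consistency is $\Sigma_2^P$-complete.
\end{proposition}

Unless $\mathrm{NP}=\Sigma_2^P$, we can therefore omit neither positivity from Proposition~\ref{prop:horn} nor the closure of $\Lang$ from Theorem~\ref{thm:tract}.

\subsection{A Classification of TBoxes}

For $\mathcal{ALCI}$, where a TBox is a finite set of concept inclusions, we obtain matching upper and lower bounds in every case.

\begin{theorem}\label{thm:trich}
Let $\TB$ be an $\mathcal{ALCI}$ TBox and $\Lang$ a concept language of $\mathcal{ALCI}$ concepts.
\begin{enumerate}
\item[(a)] If the disjunction property holds and $\Ent(\TB,\Delta)\in\mathrm P$ for every interface $\Delta$, then $\Con(\TB,\Delta)$ is NP-complete for every $\Delta$.
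\item[(b)] If the disjunction property holds and $\Ent(\TB,\Delta)\notin\mathrm P$ for some interface $\Delta$, then $\Con(\TB,\Delta)$ is in $\Sigma_2^P$ for every $\Delta$ and is $\Sigma_2^P$-complete for some $\Delta$.
\item[(c)] If the disjunction property fails, then $\Con(\TB,\Delta)$ is in $\Sigma_3^P$ for every $\Delta$ and is $\Sigma_3^P$-complete for some $\Delta$.
\end{enumerate}
The lower bounds in (a) and (b) hold for programs without $\iminus$.
Under the bound semantics, consistency is in NP in case (a) and in $\Sigma_2^P$ in cases (b) and (c).
\end{theorem}

So passing to the bound semantics lowers the worst-case level in the polynomial hierarchy only when the disjunction property fails.

\begin{proposition}\label{prop:cases}
If $\mathrm P\neq\mathrm{NP}$, then all three cases occur when $\Lang$ is the set of $\mathcal{EL}$ concepts.
\end{proposition}

\section{Discussion}\label{sec:discussion}

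The closest earlier work is that of Killen and You~\cite{killen26}.
Theorems~\ref{thm:main} and~\ref{thm:reduct} strengthen their two theorems.
The closure semantics keeps their soundness and complexity guarantees and retains all their answer sets, and it is exact on a strictly larger class of programs.
We build on their separate evaluation of the two kinds of operators and on their fixed inputs.
Our treatment of negated DL-atoms outside $K$ is theirs.
They also argue on conceptual grounds that support should not rest on a case distinction, as it does in the first program of Example~\ref{ex:lost}.
Our results concern the computational motivation and leave that argument untouched.

Killen and You ask whether $\iminus$ can be removed under the well-supported semantics, and whether this semantics can be expressed in hybrid MKNF.
Wang et al.~\cite{wang11,wang13} remove $\iminus$ from nonmonotonic DL-atoms under the strong and weak semantics of~\cite{eiter08}, and we borrow their use of complement predicates.
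Their polynomial embedding into default logic covers Shen's strong variant when no nonmonotonic DL-atom occurs under $\mathbf{not}$~\cite{wang11}.
Theorem~\ref{thm:elim} removes $\iminus$ from prime DL-atoms in either position.
The known embeddings of $\iminus$-free programs into hybrid MKNF~\cite{motik10} and default logic~\cite{wang11} can then be applied to $\tau(\Prog)$.

Several of our tools are classical.
The product argument behind Proposition~\ref{prop:horn} goes back to McKinsey and Horn~\cite{mckinsey43,horn51}.
For a prime DL-atom, the closure is forward chaining~\cite{dowling84} on a Horn formula that may be exponentially large and is accessed only through ontology tests.
Denecker, Marek, and Truszczy\'nski~\cite{dmt04} used tractable classes of explicitly given formulas in a similar way to place ultimate stable models of certain normal programs in NP.
Inspecting only the sets $I\setminus\{a\}$ parallels the evaluation of quantified Horn formulas~\cite{karpinski88,chen08}.
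Primality should not be confused with the convexity of generalized atoms that governs the complexity of the FLP semantics~\cite{alviano13}.
Over the empty ontology, $DL[S\uplus p,S\iminus q;\bot](t)$ is prime, but its negation expresses the nonconvex condition $p(t)\rightarrow q(t)$ when $t$ is the only constant.

That a failure of the disjunction property makes entailment coNP-hard is due to Lutz and Wolter~\cite{lutz17}, who build on Schaerf~\cite{schaerf93}.
Hernich et al.~\cite{hernich17} extend this to ontologies invariant under disjoint unions.
The link between $\mathcal{ALCI}$ and constraint satisfaction, and the idea of hiding a colouring from queries, also come from~\cite{lutz17}.
We reprove the versions we need.
What is new in Section~\ref{sec:complexity} is the classification of well-supported consistency.

Our classification does not cover TBoxes with nominals, although Proposition~\ref{prop:horn} handles the Horn ones.
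It also leaves open the complexity of each individual interface.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:closure}}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
(a) Fix an assertion $\gamma$.
The condition $\gamma\in\qy_\phi(F)$ is a disjunction of conditions $a\in F$, coming from $\cup$-operators, and conditions $a\notin F$, coming from $\iminus$.
Such a disjunction holds throughout $(E,I)$ iff it has two complementary disjuncts, or a disjunct $a\in F$ with $a\in E$, or a disjunct $a\notin F$ with $a\notin I$.
Hence the intersection of the sets $\qy_\phi(F)$ over the range is $B_\phi\cup\qy^\cup_\phi(E)\cup\qy^\cap_\phi(I)$.
The disjunction holds somewhere in the range iff one of its disjuncts does.
Hence the union of these sets is $\qy^\cup_\phi(I)\cup\qy^\cap_\phi(E)$, and it contains $B_\phi$.

(b) For $F$ in the range, monotonicity gives $\phi[E,I]\Rightarrow\phi[F,F]\Rightarrow\phi[I,E]$.
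This proves the first claim.
Now let $\phi$ be aligned, and let $N$ be the set of atoms whose predicate occurs in $\phi$ with $\iminus$.
The sets $F_1=E\cup(I\cap N)$ and $F_2=E\cup(I\setminus N)$ lie in the range.
The test $\phi[F_1,F_1]$ is the same as $\phi[E,I]$, and $\phi[F_2,F_2]$ is the same as $\phi[I,E]$.
The converse follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horn}]
Suppose that $\phi[X,Y_1]$ and $\phi[X,Y_2]$ both fail, and let
\[
H=\Ont\cup B_\phi\cup\qy^\cup_\phi(X)\cup\{\neg Q_\phi\}.
\]
For $i=1,2$, there is a first-order model $M_i$ of $H\cup\qy^\cap_\phi(Y_i)$.
All members of $H$ are Horn, since $B_\phi\subseteq\qy^\cup_\phi(\HB)$.
Horn sentences are preserved by direct products~\cite{horn51}, so $M_1\times M_2\models H$.

Let $\neg S(\mathbf e)\in\qy^\cap_\phi(Y_i)$.
The sentence $S(\mathbf e)$ is existential positive, so homomorphisms preserve it.
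It fails in $M_i$, and the projection onto $M_i$ is a homomorphism, so it fails in the product.
The product therefore satisfies $\qy^\cap_\phi(Y_1)\cup\qy^\cap_\phi(Y_2)=\qy^\cap_\phi(Y_1\cap Y_2)$.
Thus $\phi[X,Y_1\cap Y_2]$ fails.

For the last claim, note that an $\mathcal{ELI}$ concept is positive and is equivalent to an existentially quantified conjunction of atoms.
So assertions of such concepts, inclusions between them, role assertions, equalities, and the negations of all of these are Horn.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
Only DL-atoms need attention.
Every $F\subsetneq I$ is the intersection of the sets $I\setminus\{a\}$ with $a\in I\setminus F$.
By induction on their number, a prime $\phi$ satisfies
\begin{equation}\label{eq:prime}
\text{if }F\subsetneq I\text{ and }\phi[F,F],\text{ then }\phi[F,I\setminus\{a\}]\text{ for some }a\in I\setminus F.
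\end{equation}

\emph{Case $\ell=\phi$.}
Let $G=\cl_\phi(E,I)$.
As $E\subseteq G$, the test $\phi[E,I]$ implies $\phi[G,I]$, which is the first implication.

For the second, suppose that some $F$ in the range falsifies $\phi$.
For $a\in I\setminus F$ we have $F\subseteq I\setminus\{a\}$, so $\phi[F,I\setminus\{a\}]$ fails by monotonicity.
Hence $F$ is closed, and $G\subseteq F$.
Now $\phi[G,I]$ would imply $\phi[F,F]$, so it fails.

For the converse, let $\phi$ be prime and $(E,I)\mDL\phi$.
The set $G$ lies in the range, so $\phi[G,G]$ holds.
If $G\neq I$, then \eqref{eq:prime} contradicts that $G$ is closed.
So $G=I$, and $\phi[G,I]$ holds.

\emph{Case $\ell=\Not\phi$ with $\phi\in K$.}
We show that $\mC$ and $\mDL$ agree. The first implication then follows from Lemma~\ref{lem:bound}(b).
Suppose $(E,I)\mDL\Not\phi$.
Then $I\not\models\phi$.
For $a\in I\setminus E$, the set $I\setminus\{a\}$ lies in the range, so $a$ is not critical.
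Thus $\crit_\phi(I)\subseteq E$.

Conversely, suppose that $I\not\models\phi$ and $\crit_\phi(I)\subseteq E$, but $F\models\phi$ for some $F$ in the range.
Then $F\neq I$, and \eqref{eq:prime} gives $a\in I\setminus F$ with $\phi[F,I\setminus\{a\}]$.
Since $F\subseteq I\setminus\{a\}$, monotonicity yields $I\setminus\{a\}\models\phi$.
So $a\in\crit_\phi(I)\subseteq E\subseteq F$, a contradiction.

\emph{Case $\ell=\Not\phi$ with $\phi\notin K$.}
Here $\mC$ equals $\mB$, and both implications follow from Lemma~\ref{lem:bound}.

Finally, if $\phi$ is aligned, then $\mB$ and $\mDL$ agree by Lemma~\ref{lem:bound}(b), so all three relations agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I$ be a model of $\Prog$.
By Proposition~\ref{prop:sandwich}, for all $E\subseteq I$,
\[
\Gamma^\wedge_\Prog(E,I)\subseteq\Gamma^{\mathsf{cl}}_\Prog(E,I)\subseteq\Gamma^{\mathsf{DL}}_\Prog(E,I)\subseteq I.
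\]
A prefixpoint of a larger operator is a prefixpoint of a smaller one, so the least fixpoints are ordered in the same way.
If one of them equals $I$, so do the later ones. This proves (a).
Under the hypothesis of (b), the last two operators are equal, which proves (b).

For (c), let $n=|\HB|$.
Checking that $I$ is a model takes one test per DL-atom.
A closure is found in at most $n+1$ rounds of at most $n$ tests each, and a set of critical atoms takes at most $n$ tests.
So one application of $\Gamma^{\mathsf{cl}}_\Prog(\cdot,I)$ takes polynomially many steps and tests.
At most $n+1$ applications yield the least fixpoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduct}]
Let $L=\lm(\Prog^I)$.
For $E\subseteq I$, let $\widehat E$ consist of $E$ and all atoms $a^\phi$ with $a\in\cl_\phi(E,I)$.
We use two facts.

(i) \emph{$\widehat E$ is the least superset of $E$ that satisfies the auxiliary rules.}
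It satisfies them because closures are closed and contain $E$.
If $J\supseteq E$ satisfies them, then $\{a\in I\mid a^\phi\in J\}$ contains $E$ and is closed by monotonicity, so it contains $\cl_\phi(E,I)$.

(ii) \emph{$\Gamma^{\mathsf{cl}}_\Prog(E,I)$ is the set of heads of the non-auxiliary rules of $\Prog^I$ whose bodies hold in $\widehat E$.}
A deleted rule has a literal that is false in $I$, so it contributes nothing to $\Gamma^{\mathsf{cl}}_\Prog(E,I)$ by Proposition~\ref{prop:sandwich}.
In a remaining rule all negative literals are true in $I$.
By Definition~\ref{def:cl}, the replacement of each of its literals $\ell$ then holds in $\widehat E$ iff $(E,I)\mC\ell$.

Suppose that $I$ is a model of $\Prog$, and let $W$ be the least fixpoint of $\Gamma^{\mathsf{cl}}_\Prog(\cdot,I)$.
By (i) and (ii), $\widehat W$ is a model of $\Prog^I$.
So $E=L\cap\HB$ satisfies $E\subseteq W\subseteq I$.
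By (i) we have $\widehat E\subseteq L$.
By (ii) and the monotonicity of bodies, $\Gamma^{\mathsf{cl}}_\Prog(E,I)\subseteq E$, and hence $W\subseteq E$.
Thus $L\cap\HB=W$, which proves the equivalence for models.

It remains to show that $L\cap\HB=I$ forces $I$ to be a model.
In that case $\widehat I\subseteq L$ by (i), and so $\Gamma^{\mathsf{cl}}_\Prog(I,I)\subseteq I$ by (ii).
On the range $(I,I)$, both $\mB$ and $\mDL$ are ordinary satisfaction in $I$, and hence so is $\mC$.
Thus $I$ is a model.
The last sentence of the theorem follows from Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
Let $K$ contain all DL-atoms of $\Prog$.
Say that $J$ \emph{encodes} $I$ if $J\cap\HB=I$ and, for all $a$ and $z$,
\[
a^{z+}\in J\iff a\in I_z,\qquad\qquad a^{z-}\in J\iff a\notin I_z .
\]
These atoms are defined only by (T1), so every strong answer set $J$ encodes $J\cap\HB$.
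If $J$ encodes $I$, then $J\models\phi^-_z$ iff $I_z\models\phi$.
The truth values of all negative literals of $\tau(\Prog)$ are then determined by $I$.
So all $J$ that encode $I$ have the same strong reduct $\mathcal R_I$.

We compare $\mathcal R_I$ with $\Prog^I$.
In $\mathcal R_I$, the rules (T1) become facts that list exactly the atoms $a^{z\pm}$ prescribed above.
Given these facts and the facts for $B_\phi$, the DL-atom $\phi^+_z$ is equivalent to $\phi\langle I_z\rangle$.
So (T2) amounts to the auxiliary rules of $\Prog^I$.
A rule of (T4) survives in $\mathcal R_I$ iff its original survives in $\Prog^I$.
If a surviving original contains $\Not\phi$, then $I\not\models\phi$, and so $I_a\models\phi$ iff $a\in\crit_\phi(I)$.
Hence $\mathit{ok}_{\phi,a}$ is a fact of $\mathcal R_I$ when $a$ is not critical, and its only rule is $\mathit{ok}_{\phi,a}\leftarrow a$ when $a$ is critical.
Unfolding these atoms turns (T4) into the non-auxiliary rules of $\Prog^I$.
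Therefore
\[
\lm(\mathcal R_I)\cap\HB=\lm(\Prog^I)\cap\HB .
\]

A strong answer set $J$ with $J\cap\HB=I$ must equal $\lm(\mathcal R_I)$.
It is therefore unique, and its existence implies $\lm(\Prog^I)\cap\HB=I$.
Conversely, if this equation holds, then $\lm(\mathcal R_I)$ encodes $I$ and is thus a strong answer set.
Theorem~\ref{thm:reduct} completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:complexity}}

We first record a general upper bound.
Relative to an oracle for ontology tests, $(E,I)\mDL\ell$ is a coNP question.
By guessing $I$ and iterating $\Gamma^{\mathsf{DL}}_\Prog(\cdot,I)$, we see that
\begin{equation}\label{eq:upper}
\text{consistency is in $\Sigma_2^P$ relative to an oracle for ontology tests.}
\end{equation}

For lower bounds, recall that deciding $\exists X\forall Y\,\psi$ with $\psi$ in 3DNF is $\Sigma_2^P$-complete, and deciding $\exists X\forall Y\exists Z\,\psi$ with $\psi$ in 3CNF is $\Sigma_3^P$-complete~\cite{wrathall76}.
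In this subsection $X,Y,Z$ are disjoint nonempty sets of propositional variables.
We use the following form of the saturation technique of Eiter and Gottlob~\cite{eg95}.

\begin{lemma}\label{lem:sat}
Let $a_v$, for $v\in X\cup Y$, be distinct atoms, and let $\ell$ be a body literal whose truth depends only on them.
With fresh atoms $w$ and $a'_x$, consider the rules
\[
a_x\leftarrow\Not a'_x,\quad a'_x\leftarrow\Not a_x\quad(x\in X),\qquad
a_y\leftarrow w\quad(y\in Y),\qquad w\leftarrow\ell,\qquad w\leftarrow\Not w .
\]
They have a well-supported answer set iff some assignment to the atoms $a_x$ makes $\ell$ true under all assignments to the atoms $a_y$.
\end{lemma}

\begin{proof}
An answer set $I$ is a model in which every true atom heads a rule with a true body.
So $I$ consists of $w$, all $a_y$, and a set $E_0$ that has exactly one of $a_x,a'_x$ for each $x$.
Every $I$ of this form is a model, and $E_0\subseteq\Gamma^{\mathsf{DL}}_\Prog(E,I)$ for all $E\subseteq I$.
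If $(E_0,I)\mDL\ell$, then the least fixpoint contains $E_0$, hence $w$, hence all $a_y$, and so it equals $I$.
Otherwise $E_0$ is a fixpoint different from $I$.
The range $(E_0,I)$ fixes the atoms $a_x$ and runs through all assignments to the atoms $a_y$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
(a) Let the ontology be $\TB\cup\AB$.
Suppose that $\phi[F,F_1\cap F_2]$ holds while $\phi[F,F_1]$ and $\phi[F,F_2]$ fail.
After cancelling a double negation if necessary, $\AB'=\AB\cup B_\phi\cup\qy^\cup_\phi(F)\cup\{\neg Q_\phi\}$ is an ABox.
Choose a minimal $N\subseteq\qy^\cap_\phi(F_1)\cup\qy^\cap_\phi(F_2)$ such that $\TB\cup\AB'\cup N$ is unsatisfiable.
The set $N$ is contained in neither $\qy^\cap_\phi(F_1)$ nor $\qy^\cap_\phi(F_2)$, so it has two distinct members $\neg\alpha$ and $\neg\beta$.
Then $\TB\cup\AB'\cup(N\setminus\{\neg\alpha,\neg\beta\})$ entails $\alpha\vee\beta$.
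By the minimality of $N$, it entails neither disjunct.
This contradicts the disjunction property.

(b) Fix an ABox $\mathcal G$ and basic assertions $\alpha_0,\alpha_1$ such that $\TB\cup\mathcal G$ entails $\alpha_0\vee\alpha_1$ but neither disjunct.
For $j=0,1$, there is then a model $M_j$ of $\TB\cup\mathcal G$ that satisfies $\alpha_j$ and falsifies $\alpha_{1-j}$.
Choose role names $s_0,s_1,r_1,r_2,r_3$ and concept names $N_0,N_1,U$ that do not occur in $\TB,\mathcal G,\alpha_0,\alpha_1$.
We encode a 3CNF formula $\psi$ over a set $V$ of variables by an ABox $\AB_\psi$.

\emph{Variables.}
For each $v\in V$, rename every individual $c$ of $\mathcal G,\alpha_0,\alpha_1$ to $c_v$, and put the renamed copy of $\mathcal G$ into $\AB_\psi$.
Treat $v$ as a further individual. For $j=0,1$, do the following.
\begin{itemize}
\item If $\alpha_j=C(c)$, add $s_j(v,c_v)$ and let $D_j=\exists s_j.C$.
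\item If $\alpha_j=R(c,d)$, add $s_j(v,c_v)$ and $N_j(d_v)$, and let $D_j=\exists s_j.\exists R.N_j$.
\end{itemize}
Write $\True=D_1$ and $\False=D_0$.
These concepts do not depend on $v$.
Every model of $\TB\cup\AB_\psi$ satisfies $\True(v)\vee\False(v)$ for each $v\in V$.

\emph{Clauses.}
For a clause $k$ whose three literals have the variables $v_1,v_2,v_3$, treat $k$ as a new individual and add
\[
r_1(k,v_1),\quad r_2(k,v_2),\quad r_3(k,v_3),\quad\neg(\exists r_1.C_1\sqcap\exists r_2.C_2\sqcap\exists r_3.C_3)(k).
\]
Here $C_i=\False$ if the $i$th literal is $v_i$, and $C_i=\True$ if it is $\neg v_i$.

Let $\Delta$ consist of the concepts and roles asserted in $\mathcal G$, the new names, $\True$, $\False$, and the eight possible clause concepts.
It is an interface by the closure properties of $\Lang$, and it does not depend on $\psi$.
For a partial assignment $\rho$ on $V$, let
\[
\AB_\rho=\{\neg\False(v)\mid\rho(v)=1\}\cup\{\neg\True(v)\mid\rho(v)=0\}.
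\]

\emph{Claim: $\TB\cup\AB_\psi\cup\AB_\rho$ is satisfiable iff $\rho$ extends to an assignment that satisfies $\psi$.}

Given a model, set $\sigma(v)=1$ iff $\True(v)$ holds in it.
Since $\True(v)\vee\False(v)$ holds, $\sigma$ extends $\rho$, and $\sigma(v)=0$ implies $\False(v)$.
If $\sigma$ falsified a clause, then $C_i(v_i)$ would hold for $i=1,2,3$, contrary to the assertions for that clause.

Conversely, let $\sigma$ extend $\rho$ and satisfy $\psi$.
For each $v\in V$, take a copy of $M_{\sigma(v)}$ in which each $c_v$ denotes what $c$ denoted.
For each individual $v$ or $k$, take one more copy of $M_0$ and let the individual denote any element of it.
Form the disjoint union of all these copies.
Interpret each new name by exactly the tuples asserted for it in $\AB_\psi$.
The result is a model of $\TB$, because $\TB$ is union-closed and does not mention the new names.
Disjoint union does not change which $\mathcal{ALCIQ}$ concepts over the old names an element satisfies, so all copies of $\mathcal G$ hold.
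The element $v$ has exactly one $s_j$-successor, and no old role connects different copies.
Hence $D_j(v)$ holds iff $\alpha_j$ holds in $M_{\sigma(v)}$, that is, iff $\sigma(v)=j$.
So $\AB_\rho$ holds.
The only $r_i$-successor of $k$ is $v_i$, so the clause assertions hold as well.
This proves the claim.

The name $U$ does not occur in $\TB\cup\AB_\psi\cup\AB_\rho$, so this set entails $U(t)$ iff it is unsatisfiable, for any individual $t$.
Taking $\rho=\emptyset$ shows that $\Ent(\TB,\Delta)$ is coNP-hard.

Now consider $\exists X\forall Y\exists Z\,\psi$, and let $V=X\cup Y\cup Z$.
Use the ontology $\TB\cup\AB_\psi$, the constants $X\cup Y$, some $t\in X$, and
\[
\phi=DL[\False\uminus p,\ \True\iminus p;\ U](t).
\]
For an interpretation $F$ we have $\qy_\phi(F)=\AB_\rho$, where $\rho$ is the assignment on $X\cup Y$ with $\rho(v)=1$ iff $p(v)\in F$.
By the claim, $F\models\Not\phi$ iff $\rho$ satisfies $\exists Z\,\psi$.
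Lemma~\ref{lem:sat}, with $a_v=p(v)$ and $\ell=\Not\phi$, gives a program that is consistent iff the quantified formula is true.
The construction takes polynomial time, so $\Con(\TB,\Delta)$ is $\Sigma_3^P$-hard.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tract}]
Hardness holds already without DL-atoms.
Ontology tests take polynomial time by assumption.
If $\mathrm P=\mathrm{NP}$, then \eqref{eq:upper} places the problem in $\Sigma_2^P=\mathrm{NP}$.
If $\mathrm P\neq\mathrm{NP}$, then no problem $\Ent(\TB,\Delta)$ with $\TB\in\mathfrak T$ is coNP-hard.
By Theorem~\ref{thm:dich}, all DL-atoms are then prime, and Corollary~\ref{cor:np} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
A test reduces to propositional Horn satisfiability, once for each individual.
Membership in $\Sigma_2^P$ follows from \eqref{eq:upper}.

Consider $\exists X\forall Y\,\psi$ with $\psi$ in 3DNF.
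Take one constant $t$, a concept name $U$, and, for each variable $v$, a predicate $p_v$ and concept names $A_v$ and $A_{\neg v}$.
For each term $l_1\wedge l_2\wedge l_3$ of $\psi$, the ontology contains $A_{l_1}\sqcap A_{l_2}\sqcap A_{l_3}\sqsubseteq U$.
Let $\phi$ have the query $U(t)$ and the inputs $A_v\uplus p_v$ and $(\neg A_{\neg v})\iminus p_v$ for all $v$.
Up to double negation, $\qy_\phi(F)$ asserts $A_l(t)$ for exactly those literals $l$ that are true under the assignment given by $F$.
So $F\models\phi$ iff this assignment satisfies $\psi$.
Now apply Lemma~\ref{lem:sat} with $a_v=p_v(t)$ and $\ell=\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trich}]
We use the theorem of Bulatov and Zhuk~\cite{bulatov17,zhuk20}.
It states that for every finite structure $\mathfrak B$ with finitely many relations, the problem $\mathrm{CSP}(\mathfrak B)$ of deciding whether a given finite structure has a homomorphism to $\mathfrak B$ is in P or is NP-complete.

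\emph{Entailment as a constraint problem.}
Fix $\Delta$.
If $\TB$ is unsatisfiable, then $\Ent(\TB,\Delta)$ is trivial, so assume that it is satisfiable.
Write all concepts using $\top,\neg,\sqcap,\exists$, and let $\Theta$ be the set of subconcepts of $\TB$ and $\Delta$.
The \emph{type} of an element is the set of concepts in $\Theta$ that it satisfies.
The elements of $\mathfrak B$ are the types that occur in models of $\TB$.
For each concept $C\in\Delta$, the structure $\mathfrak B$ has two unary relations: the types that contain $C$ and the types that do not.
For each role $R\in\Delta$, it relates two types if some model of $\TB$ has an $R$-edge from an element of the first type to an element of the second.

We claim that $\TB\cup\AB$ is satisfiable iff $\AB$ contains no pair $R(c,d),\neg R(c,d)$ and $\AB$ without its negated role assertions has a homomorphism $h$ to $\mathfrak B$.
Given a model, map each individual to its type.
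Conversely, for each individual $c$, take a tree-shaped model of $\TB$ whose root has type $h(c)$.
Such a model exists by unravelling.
Form the disjoint union, let $c$ denote its root, and add the edges asserted in $\AB$.
By induction on the concepts in $\Theta$, no type changes.
Indeed, if $R(c,d)$ is added and $\exists R.C\in\Theta$ with $C\in h(d)$, then $\exists R.C\in h(c)$ by the definition of $\mathfrak B$.
The case of $\exists R^-.C$ is symmetric.
The only edges between named elements are the asserted ones, so the result is a model of $\TB\cup\AB$.

Now $\TB\cup\AB\models\lambda$ iff $\TB\cup\AB\cup\{\neg\lambda\}$ is unsatisfiable.
Hence $\Ent(\TB,\Delta)$ is in coNP.
If it is not in P, then neither is $\mathrm{CSP}(\mathfrak B)$, which is therefore NP-complete.
In that case it is coNP-hard to decide whether an ABox over $\Delta$ is unsatisfiable with $\TB$.

\emph{Upper bounds.}
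In cases (a) and (b), they follow from Theorem~\ref{thm:dich}(a) and Corollary~\ref{cor:np}.
In case (c), the bound follows from \eqref{eq:upper}.
By Lemma~\ref{lem:bound}(a), a guessed bound answer set can be checked with polynomially many tests, which gives the claims about the bound semantics.

\emph{Lower bounds.}
Case (a) needs no DL-atoms, and case (c) is Theorem~\ref{thm:dich}(b).
In case (b), take $\Delta$ with $\Ent(\TB,\Delta)\notin\mathrm P$.
By coNP-hardness, there is a polynomial-time function $f$ with the following property.
Given a formula $\exists X\forall Y\,\psi$ and an assignment $\sigma$ to $X$, it returns an ABox over $\Delta$ that is unsatisfiable with $\TB$ iff $\sigma$ satisfies $\forall Y\,\psi$.
After renaming, the individuals of this ABox are among $c_1,\dots,c_m$, where $m$ is polynomial in the size of the formula and does not depend on $\sigma$.

From the formula we can build, in polynomial time, a Boolean circuit with input $\sigma$.
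It has one output for each assertion $S(\mathbf e)$ and each assertion $\neg S(\mathbf e)$ over $\Delta$ and $c_1,\dots,c_m$, and the output says whether $f$ returns that assertion.
Our program guesses $\sigma$ by the rules $a_x\leftarrow\Not a'_x$ and $a'_x\leftarrow\Not a_x$.
It evaluates the circuit by acyclic normal rules, with output atoms $\mathit{in}_S(\mathbf e)$ and $\mathit{out}_S(\mathbf e)$ respectively.
These rules have exactly one answer set for each $\sigma$.
With a fresh concept name $U$ and a fresh atom $w$, add
\[
w\leftarrow DL[\,S\uplus\mathit{in}_S,\ S\uminus\mathit{out}_S\ (S\in\Delta);\ U\,](c_1),\qquad\qquad w\leftarrow\Not w .
\]
The program does not use $\iminus$, so its well-supported and strong answer sets coincide.
The answer set for $\sigma$ extends to a strong answer set iff the DL-atom holds in it, that is, iff the ABox returned by $f$ is unsatisfiable with $\TB$.
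So the program is consistent iff $\exists X\forall Y\,\psi$ is true, and $\Con(\TB,\Delta\cup\{U\})$ is $\Sigma_2^P$-hard.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}]
For an ABox $\AB$, let $M_\AB$ be the structure obtained from its unnegated assertions by unfolding each $\mathcal{EL}$ concept into a tree of new elements.
All other individuals are isolated elements.
This structure satisfies the unnegated assertions and maps homomorphically into every model of $\AB$.
So every basic assertion that is true in $M_\AB$ is entailed by $\AB$, and $M_\AB\models\AB$ whenever $\AB$ is satisfiable.
It follows that the empty TBox has the disjunction property and polynomial-time entailment, which is case (a).
The TBox $\{\top\sqsubseteq A\sqcup B\}$ entails $A(c)\vee B(c)$ but neither disjunct, which is case (c).

For case (b), let $H_i=\exists r_i^-.\top$ and
\[
\TB=\{\top\sqsubseteq H_1\sqcup H_2\sqcup H_3\}\cup\{H_i\sqcap\exists e.H_i\sqsubseteq\bot\mid i=1,2,3\}.
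\]
To \emph{colour} an element $d$ with $i$, add a new element $d'$ with the edges $r_i(d',d)$ and $r_1(d',d')$.
A proper 3-colouring of a graph of $e$-assertions yields a model of $\TB$ in this way, and every model yields a proper 3-colouring.
So entailment is coNP-hard for the interface consisting of $e$ and a fresh concept name.

It remains to check the disjunction property, which is trivial when $\TB\cup\AB$ is unsatisfiable.
Otherwise, let $h$ be a homomorphism from $M_\AB$ into a model $M$ of $\TB\cup\AB$.
Colour each element $d$ of $M_\AB$ with some $i$ such that $h(d)$ satisfies $H_i$ in $M$.
If an old element now satisfies $H_j$, then so does its image under $h$.
New elements satisfy $H_1$ and have no $e$-edges.
The result is therefore a model of $\TB$.
No edge leads from an old element to a new one, so the result satisfies the same basic assertions as $M_\AB$.
It is thus a model of $\TB\cup\AB$ in which only entailed basic assertions hold.
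The disjunction property follows.
\end{proof}

\end{document}
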